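\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\qdet}{qdet}
\DeclareMathOperator{\spec}{spec}
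\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Induced spherical ensembles with the symmetry of a point group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The induced real quaternion spherical ensemble describes a random pencil $\bB-z\bA$ that is symmetric under one reflection of the Riemann sphere. We ask what happens when this reflection is replaced by an arbitrary finite group $\cG\subset O(3)$, acting through unitary and antiunitary maps. We assume that the action forces neither repeated eigenvalues nor eigenvalues on a rotation axis; every $\cG$ has such actions. We also assume that the inducing charges at $0$ and $\infty$ are $\cG$-invariant, so that they vanish for the polyhedral groups.

We show that the eigenvalues, taken modulo $\cG$, form a determinantal process if $\cG$ consists of rotations, and a Pfaffian process otherwise. The one-body weight is a Gaussian integral of dimension at most $4|\cG|$. A mirror of $\cG$ can carry eigenvalues, as for $\beta=1$, or exclude them, as for $\beta=4$, and both kinds can occur in one ensemble.

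For matrix sizes divisible by $|\cG|$ we find the skew-orthogonal polynomials for two infinite families of groups, and for two ensembles with mirrors of both kinds. Finally, for every $\cG$ and for charges asymptotically proportional to the matrix size, the eigenvalues become uniform on a spherical annulus (possibly a cap or the whole sphere) that does not depend on $\cG$.
\end{abstract}

\section{Introduction and main results}

Since the work of Ginibre \cite{Gin}, solvable non-Hermitian ensembles have usually come in threes, with real, complex and real quaternion entries ($\beta=1,2,4$). For the spherical ensemble $\bG=\bA^{-1}\bB$, where $\bA$ and $\bB$ are independent Gaussian matrices, the three cases were solved in \cite{FM}, \cite{Kri} and \cite{May}. The induced spherical ensembles place additional repulsive charges at $0$ and $\infty$. They were treated for $\beta=2$ in \cite{FF}, for $\beta=1$ in \cite{Fis}, and for $\beta=4$ by Mays and Ponsaing \cite{MP}, whose $N\times N$ quaternion matrices have probability density function (pdf) proportional to
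\begin{align}\label{e:MP}
\frac{\qdet(\bG\bG^\dagger)^{2L}}{\qdet(\mathbf 1+\bG\bG^\dagger)^{2(n+N+L)}} .
\end{align}
They found that the eigenvalues form a Pfaffian process and fill a belt on the sphere, with a depletion along the great circle of real points. Byun and Forrester \cite{BF} later obtained the scaling limits along that circle.

The condition that $\bA$ and $\bB$ be quaternion matrices says that the pencil $\bB-z\bA$ is symmetric under the reflection $z\mapsto\bar z$. A belt has many other symmetries. It can be reflected in its equator, turned over, or sent to itself by the antipodal map. Without charges the belt is the whole sphere, and the symmetry groups of the regular polyhedra are available too. This leads to our question:
\begin{quote}
\emph{For which finite symmetry groups of the sphere does the induced spherical ensemble remain determinantal or Pfaffian?}
\end{quote}
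The answer is that it does so for all of them, at least when the symmetry does not force eigenvalues to coincide or to lie on a rotation axis.

To be precise, write the pencil of two complex $M\times M$ matrices as $\bP(\xi)=\xi_0\bB-\xi_1\bA$, where $\xi\in\CC^2$ and $z=\xi_1/\xi_0$. Let $\cG$ be a finite group of isometries of the sphere. Each $g\in\cG$ comes from a map $s_g$ of $\CC^2$, which is unitary if $g$ is a rotation and antiunitary otherwise. Suppose that $\cG$ acts on pencils by
\begin{align}\label{e:act}
(g\bP)(\xi)=v_g\,\bP(s_g^{-1}\xi)\,u_g^{-1},
\end{align}
where $u_g$ and $v_g$ are unitary or antiunitary along with $s_g$. On the real vector space $\cP$ of \emph{symmetric} pencils, that is, those fixed by $\cG$, we take the pdf
\begin{align}\label{e:pdf}
\frac1{\mathcal Z}\,|\det\bB|^{b\alpha_0}\,|\det\bA|^{b\alpha_\infty}\,e^{-\|\bP\|^2},
\qquad \|\bP\|^2:=\Tr(\bA^\dagger\bA+\bB^\dagger\bB),\qquad b:=\frac2{|\cG|}.
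\end{align}
Two assumptions are in force throughout.
\begin{itemize}
\item The action is \emph{free}. By this we mean that $\cP$ contains a \emph{simple} pencil: one with $M$ distinct eigenvalues, none of them fixed by a non-trivial rotation in $\cG$.
\item The charges $\alpha_0,\alpha_\infty\ge0$ are invariant, meaning that $\cG$ preserves the measure with mass $\alpha_0$ at $0$ and mass $\alpha_\infty$ at $\infty$.
\end{itemize}
Every $\cG$ has free actions (Proposition \ref{p:exist}). Without charges, one samples the eigenvalues by averaging a complex Gaussian pencil over $\cG$. To recover \eqref{e:MP}, let $\cG$ be generated by $g(z)=\bar z$, take $u_g=v_g$ with square $-1$, and set $M=2N$, $\alpha_0=2L$, $\alpha_\infty=2(n-N)$.

Let $\cG^+$ be the group of rotations in $\cG$, and let $x$ be Klein's coordinate, a rational function of $z$ whose fibres are the orbits of $\cG^+$ \cite{Kle}. The eigenvalues give $K=M/|\cG^+|$ values of $x$. Our main result (Propositions \ref{p:jpdf} and \ref{p:klein}) is that their joint pdf (jpdf) is a product of one-body weights and
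\begin{align}\label{e:main}
\prod_{j<k}|x_k-x_j|^2\quad\text{if }\cG=\cG^+,\qquad\qquad
\prod_{j<k}|x_k-x_j|\quad\text{if }\cG\ne\cG^+ .
\end{align}
In the second case the points are symmetric under $x\mapsto\bar x$ or $x\mapsto-1/\bar x$. The correlation functions are then determinants or Pfaffians (Proposition \ref{p:corr}). In the Pfaffian case the choice between $\beta=1$ and $\beta=4$ belongs to each mirror rather than to the ensemble: the mirror of a reflection $g$ carries eigenvalues with positive probability exactly when $u_g^2=+1$.

In Section \ref{s:sops} we take $K$ even and compute the skew-orthogonal polynomials in two settings. The first consists of the groups generated by a rotation about the polar axis and either the equatorial reflection or a rotary reflection. In the latter case the belt folds up into a M\"obius band. The second consists of the ensembles $\bA^{-1}u\bA u^{-1}$, where $\bA$ is a real or quaternion induced Ginibre matrix and $u$ is an orthogonal or symplectic matrix with $u^2=-1$. These have one mirror of each kind. For example, let $\bA$ be an $N\times N$ quaternion Ginibre matrix with $N$ even, and let $\mathbf i$ be the quaternion unit. Then $\bA^{-1}\mathbf i\bA\mathbf i^{-1}$ almost surely has no real eigenvalue, yet the mean number of its conjugate pairs of eigenvalues on the unit circle is
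\begin{align}\label{e:mean}
2^{2N-1}\Big/\binom{2N}{N}\sim\tfrac12\sqrt{\pi N}.
\end{align}
Proposition \ref{p:count} gives the full distribution. In Proposition \ref{p:law} we show, for every $\cG$, that the limiting density is the uniform one on the annulus found in \cite{FF,MP}.

Some small groups correspond to known ensembles. The trivial group and the reflection $z\mapsto\bar z$ give the ensembles cited above. Rotations about the polar axis lead to products of complex Ginibre matrices and their inverses \cite{ARRS}. Adding mirrors of a single kind through that axis leads to the real and quaternion versions of such products; compare \cite{FI,Ips}. A planar relative of the ensembles with two kinds of mirror appears in the study of coneigenvalues in \cite{HP}. We have not found the question for a general point group in the literature. Symmetry alone does not guarantee a formula like \eqref{e:main}: for complex symmetric and self-dual matrices the jpdf is not a product of pair interactions \cite{XCR}.

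Our change of variables extends the Schur decompositions of \cite{Ede,Kri}. The new step is an evaluation of its Jacobian that works for all groups at once. Symmetric pencils are representations of affine Dynkin quivers and of their real forms \cite{McK,DR}; this suggested the result, but the proofs do not use it. We do not obtain the one-body weight in closed form for a general group, and we do not study local scaling limits.

\subsection{Some notational conventions}

We put
\begin{align*}
m:=|\cG^+|,\qquad K:=M/m,\qquad \sigma:=M+\alpha_0+\alpha_\infty .
\end{align*}
If $z,z'$ are represented by unit vectors $\xi,\xi'$, then half their chordal distance is
\begin{align*}
\chi(z,z'):=|\xi\wedge\xi'|=|\xi_0\xi_1'-\xi_1\xi_0'|\le1,
\end{align*}
and we set $h(z):=\chi(z,0)^{\alpha_0}\chi(z,\infty)^{\alpha_\infty}$. For a pencil with eigenvalues $z_j$ we define $t(\bP)>0$ by $|\det\bP(\xi)|=t(\bP)\prod_j\chi(z,z_j)$. Any pencil can be made triangular by unitary changes of basis in its source and target. Its diagonal entries are then linear forms in $\xi$, and $t(\bP)$ is the product of their norms.

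Quaternion matrices are regarded as complex matrices of twice the size, and $\det$ is the complex determinant. For a map $T$ between inner product spaces, $|\det T|$ refers to orthonormal bases. An \emph{induced Ginibre matrix} over $\RR$, $\CC$ or $\HH$ is a Ginibre matrix reweighted by a non-negative power of $|\det|$. The Vandermonde product is written $\Delta$.

\section{The matrix pdf}

We first say exactly which actions \eqref{e:act} are allowed.

\begin{definition}
A \emph{multiplier} is a function $\omega:\cG\times\cG\to U(1)$ with $\omega(1,g)=\omega(g,1)=1$ and
\begin{align*}
\omega(g,g')\,\omega(gg',g'')=\omega(g',g'')^{\pm1}\,\omega(g,g'g''),
\end{align*}
the sign being $+$ exactly when $g$ is a rotation. An \emph{$\omega$-space} is a finite-dimensional Hermitian space with maps $u_g$, unitary for rotations and antiunitary otherwise, such that $u_gu_{g'}=\omega(g,g')u_{gg'}$. It is \emph{regular} if $\Tr u_g=0$ for every rotation $g\neq1$.
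\end{definition}

The maps $s_g$, with $s_1=1$, make $\CC^2$ an $\omega_0$-space for some $\omega_0$. An \emph{action} consists of an $\omega$-space $(V,u_g)$ and an $\omega\omega_0$-space $(W,v_g)$, both of dimension $M$. A symmetric pencil is then an equivariant linear map $\CC^2\otimes V\to W$.

A simple symmetric pencil splits $V$ and $W$ into the lines
\begin{align}\label{e:lines}
V_z:=\ker\bP(\xi),\qquad W_z:=\bP(\CC^2\otimes V_z),\qquad z\in\spec\bP,
\end{align}
and $u_gV_z=V_{gz}$, $v_gW_z=W_{gz}$. Its spectrum is a union of $\cG$-orbits. The stabilizer of an eigenvalue contains no non-trivial rotation, so it is either trivial or generated by a reflection. Thus each orbit either has size $|\cG|$, or lies on the mirrors and has size $m=|\cG|/2$. A simple symmetric pencil whose spectrum is a single orbit will be called a \emph{block}.

\begin{proposition}\label{p:exist}
(i) If the action is free, then almost every pencil in $\cP$ is simple, and $V$ and $W$ are regular.

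(ii) Let $\omega$ be any multiplier and let $M$ be a multiple of $|\cG|$. Then regular spaces $V,W$ of dimension $M$ exist, and any such pair gives a free action.

(iii) Consider a free action and a reflection $g\in\cG$. Then $u_g^2=\pm1$. The mirror of $g$ contains an eigenvalue with positive probability if $u_g^2=1$, and with probability zero if $u_g^2=-1$.
\end{proposition}

\begin{proof}
(i) The discriminant of the binary form $\det\bP$, and its values on the rotation axes, are polynomials on $\cP$ that do not vanish identically. A rotation $g\ne1$ permutes the lines \eqref{e:lines} and fixes none, so its traces vanish.

(ii) Take an orthonormal basis $(e_g)_{g\in\cG}$ and put $u_ge_{g'}=\omega(g,g')e_{gg'}$. Define $v_g$ on a basis $(e_g')$ in the same way, using $\omega\omega_0$. Both spaces are regular. Let $z$ have trivial stabilizer, let $\lambda$ be a unit linear form vanishing at $z$, and put $\bD(\xi)=\lambda(\xi)e_1'e_1^\dagger$. Then
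\begin{align}\label{e:Dz}
\bD_z:=\sum_{g\in\cG}g\bD
\end{align}
is a block with spectrum $\cG z$. It is diagonal, and its diagonal entries are unit linear forms. A direct sum of such blocks with distinct orbits is simple. By Proposition \ref{p:iso} it can be transported to any regular $V,W$ of the same dimension.

(iii) The square of an antiunitary map, if it is scalar, is $\pm1$, and it is $+1$ if the map preserves a line. Hence $s_g^2=1$ and $u_g^2=v_g^2=\pm1$. If a simple pencil has an eigenvalue $z$ on the mirror, then $u_g$ preserves $V_z$, and the sign is $+$.

Conversely, let the sign be $+$. In the definition of $\bD$ replace $e_1$ and $e_1'$ by $e_1+u_ge_1$ and $e_1'+v_ge_1'$. Take $z$ on the mirror and off the rotation axes, and choose $\lambda$ with $\lambda\circ s_g=\bar\lambda$. Then $g\bD=\bD$, and the sum of the images of $\bD$ under $\cG^+$ is a block between invariant subspaces of dimension $m$. A direct sum of $K$ such blocks gives, as in (ii), a simple element of $\cP$. By symmetry, its eigenvalues stay on their mirrors under all small perturbations in $\cP$.
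\end{proof}

We say that a mirror is \emph{real} if $u_g^2=1$ and \emph{quaternion} if $u_g^2=-1$.

\section{Eigenvalue jpdf}

For each size $d\in\{m,|\cG|\}$ for which blocks exist, fix regular spaces of dimension $d$ with multipliers $\omega$ and $\omega\omega_0$. The symmetric pencils between them form a real vector space of dimension $2bd^2\le4|\cG|$, by \eqref{e:trace}. Let $\mathcal B_d$ be its open subset of blocks. For constants $c_d>0$, define a measure $w$ on orbits by
\begin{align}\label{e:w}
\int f\,dw=\sum_d c_d\int_{\mathcal B_d}f(\spec\bP)\;t(\bP)^{b(\sigma-d)}\,e^{-\|\bP\|^2}\,(d\bP),
\end{align}
where only sizes $d\le M$ are needed.

\begin{proposition}\label{p:jpdf}
There are constants $c_d$, independent of $M$ and of the charges, and a constant $C_0$, independent of the charges, with the following property. For every bounded measurable function $F$ of the spectrum,
\begin{align}\label{e:jpdf}
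\EE F=\frac{C_0}{\mathcal Z}\sum_{k\ge1}\frac1{k!}\int F\;
\prod_{i<j}\ \prod_{z\in O_i,\,z'\in O_j}\chi(z,z')^b\ \prod_{j=1}^k\Big(\prod_{z\in O_j}h(z)^b\Big)\,w(dO_j),
\end{align}
where the integral is over $k$-tuples of orbits with $|O_1|+\dots+|O_k|=M$.
\end{proposition}

\begin{proof}
\emph{Schur decomposition.} Let $\bP\in\cP$ be simple, and order the orbits $O_1,\dots,O_k$ in its spectrum. Put $d_j=|O_j|$. The sums of the lines \eqref{e:lines} over $O_1\cup\dots\cup O_j$ form invariant flags in $V$ and $W$. Their successive orthogonal complements $V_j$ and $W_j$ are regular spaces of dimension $d_j$. With respect to them $\bP$ is block upper triangular, and its $j$th diagonal entry $\bP_j$ is a block with spectrum $O_j$. No other pair of flags has this property.

Let $\mathcal K$ be the group of pairs of equivariant unitary maps of $V$ and $W$. For each list $(d_1,\dots,d_k)$ of block sizes with sum $M$, Proposition \ref{p:iso} identifies $V$ and $W$ with orthogonal sums of the model spaces. It also shows that $\mathcal K$ is transitive on such pairs of decompositions. Let $\mathcal K_0$ be the stabilizer, which is the product of the corresponding groups of the model spaces. Then
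\begin{align*}
\bP=\bQ_W\bR\,\bQ_V^{-1},\qquad (\bQ_V,\bQ_W)\in\mathcal K\ \text{modulo}\ \mathcal K_0,
\end{align*}
where $\bR$ runs over the symmetric block upper triangular pencils whose diagonal entries are blocks with distinct orbits. As the list varies, each simple pencil with $k$ orbits is obtained exactly $k!$ times.

\emph{The Jacobian.} By invariance we may work at the identity of $\mathcal K$. There $d\bP=\bY\bR-\bR\bX+d\bR$, where $\bX$ and $\bY$ are equivariant, anti-Hermitian, and parametrized by their entries below the block diagonal. For $j>i$ the $(j,i)$ entry of $d\bP$ is $\bY_{ji}\bP_i-\bP_j\bX_{ji}$, plus terms involving entries of $\bX$ and $\bY$ that are farther from the diagonal. So the Jacobian is $\prod_{i<j}|\det T_{ij}^{\cG}|$, where $T_{ij}^{\cG}$ is the restriction to $\cG$-fixed vectors of the complex linear map
\begin{align*}
T_{ij}:\Hom(V_i,V_j)\oplus\Hom(W_i,W_j)\to\Hom(\CC^2\otimes V_i,W_j),\qquad
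(\bX,\bY)\mapsto\bY\bP_i-\bP_j\bX .
\end{align*}

To find $|\det T_{ij}|$ we ignore the symmetry and make $\bP_i$ and $\bP_j$ triangular by unitary changes of basis. Then $T_{ij}$ is block triangular. It has one $2\times2$ diagonal entry $(x,y)\mapsto y\lambda-x\lambda'$ for each pair of diagonal entries $\lambda$ of $\bP_i$ and $\lambda'$ of $\bP_j$. Therefore
\begin{align}\label{e:res}
|\det T_{ij}|=t(\bP_i)^{d_j}\,t(\bP_j)^{d_i}\prod_{z\in O_i,\,z'\in O_j}\chi(z,z')\neq0 .
\end{align}

We claim that $T_{ij}$ is balanced in the sense of Proposition \ref{p:bal}. Change the invariant inner product on one of the four spaces $V_i,V_j,W_i,W_j$. On each affected $\Hom$ space, the identity map from the old inner product to the new one has the form $T\otimes1_U$ with $U$ regular. By parts (a) and (b) of that proposition, such a change does not affect whether $T_{ij}$ is balanced. We may therefore keep the norm on each line \eqref{e:lines} of $\bP_i$ and $\bP_j$, and declare distinct lines orthogonal. Now $T_{ij}$ is an orthogonal sum of $2\times 2$ maps indexed by $O_i\times O_j$, and $\cG^+$ permutes them freely. Part (c) proves the claim, and part (d) gives
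\begin{align*}
|\det T_{ij}^{\cG}|=|\det T_{ij}|^b .
\end{align*}

\emph{Integration.} By \eqref{e:res}, the Jacobian supplies the pair factors in \eqref{e:jpdf}, and $t(\bP_j)^{b(M-d_j)}$ for each $j$. The determinants in \eqref{e:pdf} supply $t(\bP_j)^{b(\alpha_0+\alpha_\infty)}\prod_{z\in O_j}h(z)^b$. The powers of $t$ combine to the one in \eqref{e:w}.

The remaining factors are constants. The volume of $\mathcal K/\mathcal K_0$ is the volume of $\mathcal K$ divided by a product of factors that each depend on one $d_j$. The entries of $\bR$ above the block diagonal, and the coordinates $\bX_{ji},\bY_{ji}$, both have real dimension
\begin{align*}
2b\sum_{i<j}d_id_j=b\Big(M^2-\sum_jd_j^2\Big).
\end{align*}
The Gaussian integral over the former and the metric normalization of the latter are fixed numbers raised to this power. So the total constant has the form $C_0\prod_jc_{d_j}$.
\end{proof}

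The measure $w$ is finite. It is also absolutely continuous, with respect to area on orbits of size $|\cG|$ and arc length on mirror orbits. Indeed $\spec$ is a submersion on $\mathcal B_d$, because we can perturb the $1\times1$ pencil from $V_z$ to $W_z$ and extend the perturbation by symmetry.

The quotient of the sphere by $\cG^+$ is again a sphere. So there are coprime binary forms $f_0,f_1$ of degree $m$ such that the fibres of $x=f_1(\xi)/f_0(\xi)$ are the $\cG^+$-orbits. If $\cG\ne\cG^+$, the other elements of $\cG$ induce an antiholomorphic involution $x\mapsto x^*$, which has a fixed point exactly when $\cG$ contains a reflection. After a M\"obius transformation of $x$ we are in one of three cases:
\begin{itemize}
\item[(I)] $\cG=\cG^+$.
\item[(II)] $\cG$ contains a reflection, and $x^*=\bar x$. We put $X_1=\RR$ and $X_2=\{\operatorname{Im}x>0\}$.
\item[(III)] $\cG\ne\cG^+$ contains no reflection, and $x^*=-1/\bar x$. We put $X_1=\emptyset$ and $X_2=\{|x|<1\}$.
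\end{itemize}
In cases (II) and (III), almost every $\cG$-orbit is represented by one point of $X_1\cup X_2$, and the mirror orbits correspond to points of $X_1$.

\begin{proposition}\label{p:klein}
There are an absolutely continuous measure $\mu$ and a constant $C$ such that, in case (I), the jpdf of $x_1,\dots,x_K$ is $C\,|\Delta(x_1,\dots,x_K)|^2\prod_j\mu(dx_j)$. In cases (II) and (III), the jpdf for $r$ points $x_j\in X_1$ and $s$ points $y_j\in X_2$, where $r+2s=K$, is
\begin{align}\label{e:klein}
\frac C{r!\,s!}\,\big|\Delta(x_1,\dots,x_r,y_1,y_1^*,\dots,y_s,y_s^*)\big|\prod_{j=1}^r\mu(dx_j)\prod_{j=1}^s\mu(dy_j).
\end{align}
Neither $\mu$ nor $C$ depends on $r$.
\end{proposition}

\begin{proof}
The form $f_0(\xi)f_1(\xi')-f_1(\xi)f_0(\xi')$ has bidegree $(m,m)$. It is divisible by each of the $m$ distinct irreducible forms $\xi\wedge s_g\xi'$ with $g\in\cG^+$. Hence, for unit vectors and some constant $c$,
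\begin{align}\label{e:fac}
\prod_{g\in\cG^+}\chi(z,gz')=c\,|f_0(\xi)f_0(\xi')|\,|x-x'| .
\end{align}
Two $\cG^+$-orbits in different $\cG$-orbits contribute the $bm$-th power of \eqref{e:fac} to \eqref{e:jpdf}. Here $bm=2$ in case (I), and $bm=1$ otherwise. Let $\tilde w(dO)=\prod_{z\in O}h(z)^b\,w(dO)$. The result follows with
\begin{align}\label{e:mu}
\mu=|f_0|^{2K-2}\,\tilde w\ \text{ in case (I)},\qquad
\mu=|f_0|^{K-1}\,\tilde w\ \text{ on }X_1,\qquad
\mu=\frac{|f_0f_0^*|^{K-2}}{c\,|x-x^*|}\,\tilde w\ \text{ on }X_2,
\end{align}
where $f_0$ and $f_0^*$ denote the values of $f_0$ at unit vectors over $x$ and $x^*$. The factor $1/(r!\,s!)$ is $1/k!$ times the number of ways of interleaving the two kinds of orbit.
\end{proof}

As a check, take the ensemble \eqref{e:MP}. A block is a pair of quaternions, and $t$ is the sum of their squared moduli. So $w$ is the image of the uniform measure on $S^4$, with density proportional to $(\operatorname{Im}z)^2(1+|z|^2)^{-4}$. Then \eqref{e:mu} gives the density $|z-\bar z|\,|z|^{4L}(1+|z|^2)^{-2(n+L+1)}$ up to a constant, as in \cite{MP}.

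\section{Eigenvalue correlation functions}

Proposition \ref{p:klein} puts all the ensembles into forms whose correlation functions are known. In cases (II) and (III) define, for a polynomial $q$ of degree less than $K$,
\begin{align*}
\epsilon q(x):=\begin{cases}
\int_{X_1}\sgn(y-x)\,q(y)\,\mu(dy),&x\in X_1,\\[2pt]
i\,q(x^*),&x\in X_2,\ \text{case (II)},\\[2pt]
(|x|/x)^{K-1}q(x^*),&x\in X_2,\ \text{case (III)},
\end{cases}
\end{align*}
and the skew-symmetric form
\begin{align}\label{e:form}
\langle p,q\rangle:=\int_{X_1}p\,\epsilon q\,d\mu+\int_{X_2}(p\,\epsilon q-q\,\epsilon p)\,d\mu .
\end{align}
The integrals converge by \eqref{e:mu}, since the second integrand contains the factor $x-x^*$. For $K$ even and a basis $q_0,\dots,q_{K-1}$, put
\begin{align*}
\bU:=[\langle q_j,q_k\rangle]_{j,k},\qquad \kappa(x,y):=\sum_{j,k}(\bU^{-1})_{kj}\,q_j(x)\,q_k(y).
\end{align*}

\begin{proposition}\label{p:corr}
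The eigenvalues modulo $\cG$ form a determinantal process in case (I) and a Pfaffian process in cases (II) and (III). In case (I) the kernel is that of the orthogonal projection in $L^2(\mu)$ onto polynomials of degree less than $K$. In cases (II) and (III) with $K$ even, $\bU$ is invertible and the correlation functions with respect to $\mu$ are $\rho_{(k)}(x_1,\dots,x_k)=\Pf[\mathbf K(x_i,x_j)]_{i,j=1}^k$, where
\begin{align}\label{e:kernel}
\mathbf K(x,y)=\begin{bmatrix}\kappa(x,y)&\epsilon_y\kappa(x,y)\\ \epsilon_x\kappa(x,y)&\epsilon_x\epsilon_y\kappa(x,y)+\sgn(x-y)\,1_{x,y\in X_1}\end{bmatrix}.
\end{align}
\end{proposition}

\begin{proof}
Case (I) is the classical statement for a squared Vandermonde product.

In case (II), \eqref{e:klein} is the process associated with a weight in the sense of Borodin and Sinclair. For any weight and $K$ even, they prove that the total mass of \eqref{e:klein} is $C\Pf\bU$ when $q_j$ is monic of degree $j$, and that the correlation kernel is \eqref{e:kernel} \cite[Theorems 3 and 4]{BS}. We have only redistributed factors of $2$. For $K$ odd, the correlation functions of \eqref{e:klein} are again Pfaffians of a $2\times2$ matrix kernel, by \cite{Sin}.

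In case (III), $K=2s$. Two pairs $(y,y^*)$ and $(y',y'^*)$ contribute
\begin{align*}
-|y-y'|^2\,|1+y\bar y'|^2/(\bar y\bar y')^2
\end{align*}
to $\Delta$, while $y^*-y=-(1+|y|^2)/\bar y$. Hence $|\Delta|=\pm\Delta\prod_j(|y_j|/y_j)^{K-1}$, with a sign depending only on $K$. So the jpdf is a constant multiple of the determinant with rows $[q_k(y_j)]_k$ and $[\epsilon q_k(y_j)]_k$. Any density of this shape, whatever the functions $q_k$ and $\epsilon q_k$, has total mass proportional to $\Pf\bU$ and correlation kernel \eqref{e:kernel} \cite{TW,Rai}.
\end{proof}

\section{Skew-orthogonal polynomials}\label{s:sops}

In this section $K$ is even and $\cG$ exchanges the poles, so $\alpha_0=\alpha_\infty$. We consider two settings.

\emph{Setting A.} The group is generated by $z\mapsto e^{2\pi i/m}z$ and $z\mapsto\gamma/\bar z$, with any free action. If $\gamma=1$ the equator is a mirror, which may be real or quaternion. If $\gamma=e^{i\pi/m}$ there is no mirror. Here it is convenient to use the coordinate $x$ given by $z^m=e^{ix}$ with $0\le\operatorname{Re}x<2\pi$, and to put $\delta(x,y)=2\sin\frac12(y-x)$.

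Klein's coordinate is $-\cot(x/2)$ if $\gamma=1$, and $e^{ix}$ otherwise. Multiply the polynomials in it by $\sin^{K-1}(x/2)$ or $e^{-i(K-1)x/2}$ respectively, and compensate in $\mu$. Then \eqref{e:klein}, \eqref{e:form} and \eqref{e:kernel} hold with the following changes. The differences in $\Delta$ become $\delta$. The polynomials become the span of $e^{\pm i(l+1/2)x}$, $0\le l<K/2$. On $X_2=\{\operatorname{Im}x>0\}$ we have $\epsilon q(x)=iq(\bar x)$ or $q(\bar x+\pi)$ respectively.

\emph{Setting B.} The group consists of $z\mapsto z,\bar z,1/z,1/\bar z$. The matrix $\bA$ is real or quaternion, of complex size $M=2K$, and $\bB=u\bA u^{-1}$. Here $u$ is an orthogonal complex structure in the real case, and the scalar quaternion matrix $\mathbf i$ in the quaternion case. Thus $\bA$ is an induced Ginibre matrix with weight $|\det\bA|^{\alpha_0}$, and $\bG=\bA^{-1}u\bA u^{-1}$. Since $\Tr u=0$, the action is free by Proposition \ref{p:exist}(ii).

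If $J$ is the antiunitary map that defines the real or quaternion structure, the two reflections act by $J$ and $Ju$. As $(Ju)^2=-J^2$, the real axis and the equator are mirrors of opposite kinds. We take $x=\frac12(z+1/z)$ and $\delta(x,y)=y-x$.

\medskip
In both settings the left side of \eqref{e:fac} is a constant times $|\xi_0\xi_1\xi_0'\xi_1'|^{m/2}|\delta(x,x')|$, and $h(z)=|\xi_0\xi_1|^{\alpha_0}$. It follows from \eqref{e:w} and \eqref{e:mu} that $\mu$ depends on $K$ and $\alpha_0$ only through $\sigma=mK+2\alpha_0$. So it is also the weight of the ensemble with $K=2$ and the same $\sigma$. We write $\EE_2$ for the mean in that ensemble.

Multiplying $\mu$ by a constant on $X_1$ and by its square on $X_2$ does not alter the process. We use this freedom to make $C=1$ when $K=2$. Comparing \eqref{e:klein} with \eqref{e:form} then gives
\begin{align}\label{e:two}
\langle p,q\rangle=\EE_2\,\frac{p(x_1)q(x_2)-p(x_2)q(x_1)}{\delta(x_1,x_2)} ,
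\end{align}
where $x_1,x_2$ are either two points of $X_1$, or a point of $X_2$ and its image.

The next statement reduces \eqref{e:two} to an average over a compact group. The same mechanism underlies the Schur function averages of \cite{FR}.

\begin{proposition}\label{p:transfer}
Let $\bA$ be a $k\times k$ induced Ginibre matrix over $\mathbb F=\RR$, $\CC$ or $\HH$, with Gram--Schmidt factorization $\bA=\bQ\bR$. Let $\pi$ be an irreducible finite-dimensional complex representation of $GL_k(\mathbb F)$ with $\pi(\bA)$ integrable. Suppose that a vector $v\ne0$ satisfies $\pi(\bR')v=\psi(\bR')v$, with $\psi>0$, for all upper triangular $\bR'$ with positive diagonal. Then
\begin{align*}
\EE\,\pi(\bA)=\EE\,\psi(\bR)\cdot\EE\,\pi(\bQ).
\end{align*}
\end{proposition}

\begin{proof}
The matrix $\bQ$ is Haar distributed and independent of $\bR$, so the two sides agree on $v$. Neither side changes under right multiplication by $\pi(\bQ')$ with $\bQ'$ unitary. Hence they agree on all the vectors $\pi(\bQ')v$. By Gram--Schmidt these span an invariant subspace, which must be the whole space.
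\end{proof}

Recall that the squared diagonal entries of $\bR$ are independent gamma variables with a common scale, and that $\EE\,\pi(\bQ)$ is a projection.

\subsection{The equatorial mirror and the M\"obius band}

\begin{proposition}\label{p:A}
In Setting A put $\tau=\sigma/(2m)$ and
\begin{align*}
g_l=\frac{\Gamma(\tau+1+l)\,\Gamma(\tau-l)}{\Gamma(\tau+1)\,\Gamma(\tau)},\qquad
\theta_l=\begin{cases}1/(2l+1),&\text{real mirror},\\ 2l+1,&\text{quaternion mirror},\\ (-1)^l,&\text{no mirror}.\end{cases}
\end{align*}
The functions $q_{2l}=\cos(l+\frac12)x$ and $q_{2l+1}=2\sin(l+\frac12)x$, $0\le l<K/2$, are skew-orthogonal, with $\langle q_{2l},q_{2l+1}\rangle=\theta_l\,g_l^m$. Hence
\begin{align*}
\kappa(x,y)=\sum_{l=0}^{K/2-1}\frac{2\sin\big((l+\frac12)(y-x)\big)}{\theta_l\,g_l^m}.
\end{align*}
\end{proposition}

\begin{proof}
We first describe the symmetric pencils. Let the generating rotation act on $\CC^2$ by $\diag(e^{-i\pi/m},e^{i\pi/m})$. On each of $V$ and $W$ it has $m$ equally spaced eigenvalues of multiplicity $K$. The matrices $\bA$ and $\bB$ map eigenspaces to eigenspaces, multiplying the eigenvalue by $e^{i\pi/m}$ and $e^{-i\pi/m}$ respectively. So the $2m$ eigenspaces are the vertices of a polygon, whose edges are the $K\times K$ pieces of $\bA$ and $\bB$. (For $m=1$ the vertices are $V,W$ and the edges are $\bA,\bB$.) The numbers $z^m$ are the eigenvalues of the product of the edges around the polygon, with every second edge inverted.

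The generator $z\mapsto\gamma/\bar z$ commutes with the rotation and acts antiunitarily. It therefore reflects the polygon, fixing two opposite vertices. On these it acts by antiunitary maps $J_0,J_1$ with squares $\pm1$. If $\gamma=1$, both squares equal the sign of the mirror. If $\gamma=e^{i\pi/m}$, the square of this generator is the generating rotation, so the two signs are opposite.

The $m$ edges on one side determine the others. By \eqref{e:pdf} they are independent complex induced Ginibre matrices with weight $|\det|^{2\alpha_0/m}$. If $\bY$ is their product, with every second factor inverted, then the $z^m$ are distributed as the eigenvalues of
\begin{align*}
\bX=\bY^{-1}J_1\bY J_0^{-1}.
\end{align*}
Constant phases play no role, because $e^{i\phi}\bY$ has the same law as $\bY$. For the same reason the law is invariant under a common real shift of the $x_j$. By \eqref{e:two}, $\langle e^{ijx},e^{ikx}\rangle=0$ unless $j+k=0$, and this gives the skew-orthogonality.

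For the pair $q_{2l},q_{2l+1}$, the quotient in \eqref{e:two} is
\begin{align}\label{e:char}
\frac{\sin\big((l+\frac12)(x_2-x_1)\big)}{\sin\frac12(x_2-x_1)}=\Tr\pi_l(\bX),
\end{align}
where $\pi_l$ is the representation of $GL_2(\CC)$ with highest weight $(l,-l)$. This is a linear function of $\pi(\bY):=\pi_l(\bY^{-1})^T\otimes\pi_l(\overline{\bY})$. The representation $\pi$ is irreducible, with $\psi(\bR)=(R_{11}/R_{22})^{2l}$.

Under $\EE_2$ the edges have weight $|\det|^{2\tau-2}$. They make $\pi$ integrable because $2l\le K-2\le2\tau-2$. The variables $R_{11}^2,R_{22}^2$ have shapes $\tau+1,\tau$, so $\EE\,\psi=g_l$. By the singular value decomposition, the inverse of a $2\times2$ induced Ginibre matrix is a positive multiple of a matrix with the same law, and $\pi$ is trivial on scalars. Applying Proposition \ref{p:transfer} to each of the $m$ factors, we find that $\langle q_{2l},q_{2l+1}\rangle$ is $g_l^m$ times the mean of \eqref{e:char} for $\bY$ Haar distributed on $U(2)$.

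For a real mirror, $\bX$ is then in the circular orthogonal ensemble. Its density is proportional to $|\sin\frac12(x_2-x_1)|$, and the mean is $1/(2l+1)$. For a quaternion mirror, $\bX$ has a double eigenvalue by Kramers degeneracy, and \eqref{e:char} equals $2l+1$. With no mirror the two eigenvalues are opposite, and \eqref{e:char} equals $(-1)^l$.
\end{proof}

For $m=1$, $\gamma=1$ and no charges, these are the spherical ensembles of \cite{FM,May}, with the sphere rotated so that the mirror is the equator.

\subsection{Mirrors of both kinds}

We write $P_l$ for the Legendre polynomials, and $(p\wedge q)(x,y)=p(x)q(y)-q(x)p(y)$.

\begin{proposition}\label{p:B}
In Setting B put $\tau=\sigma/2=K+\alpha_0$ and $Q_l=P_l/n_l$, where $n_0=1$ and
\begin{align*}
n_ln_{l+1}=\begin{cases}
\dfrac{\Gamma(\tau+1+l)\,\Gamma(\tau-1-l)}{\Gamma(\tau+1)\,\Gamma(\tau-1)},&\bA\text{ real},\\[12pt]
\dfrac{3}{(2l+1)(2l+3)}\,\dfrac{\Gamma(\tau+2+l)\,\Gamma(\tau-l)}{\Gamma(\tau+2)\,\Gamma(\tau)},&\bA\text{ quaternion}.
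\end{cases}
\end{align*}
With $Q_{-1}=0$, skew-orthonormal polynomials and the resulting $\kappa$ are
\begin{align*}
\bA\text{ real}:&\quad q_{2j}=Q_{2j},\quad q_{2j+1}=Q_{2j+1}-Q_{2j-1},&\kappa&=\sum_{l=0}^{K-2}Q_l\wedge Q_{l+1},\\
\bA\text{ quaternion}:&\quad q_{2j}=\sum_{i=0}^jQ_{2i},\quad q_{2j+1}=Q_{2j+1},&\kappa&=\sum_{0\le i\le j<K/2}Q_{2i}\wedge Q_{2j+1}.
\end{align*}
\end{proposition}

\begin{proof}
Fix $k<l<K$, and let $\Phi(\bA)=(P_k\wedge P_l)(x_1,x_2)/(x_2-x_1)$ for $\bA$ of complex size $4$. The matrix $u$ is unitarily conjugate to $i\diag(1,1,-1,-1)$. The Berezin--Karpelevich formula \cite{BK,Cam} states that $\Phi$, restricted to $U(4)$, is a multiple of the spherical function of $U(4)/(U(2)\times U(2))$ for the representation $\pi$ with highest weight $(l-1,k,-k,1-l)$. Both functions are rational in $\bA$. Hence $\Phi$ is a matrix coefficient of $\pi$ on all of $GL_4(\CC)$.

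This representation remains irreducible on $GL_4(\RR)$ and $GL_2(\HH)$. Its entries are polynomials divided by $\det^{l-1}$. Under $\EE_2$ the weight is $|\det\bA|^{\tau-2}$, and $l-1\le\tau-2$, so $\pi(\bA)$ is integrable. By \eqref{e:two} and Proposition \ref{p:transfer},
\begin{align*}
\langle P_k,P_l\rangle=\EE\big[R_{11}^{l-1}R_{22}^{k}R_{33}^{-k}R_{44}^{1-l}\big]\;\EE\,\Phi(\bQ).
\end{align*}

\emph{Real case.} Identify $\RR^4$ with $\HH$, and $u$ with left multiplication by $\mathbf i$. If $\det\bQ=1$, then $\bQ^{-1}u\bQ$ is left multiplication by a uniform imaginary unit quaternion, so $x_1=x_2$ is uniform on $[-1,1]$. If $\det\bQ=-1$, it is a right multiplication, and $\{x_1,x_2\}=\{-1,1\}$. Therefore
\begin{align*}
\EE\,\Phi(\bQ)=\frac14\int_{-1}^1(P_kP_l'-P_k'P_l)\,dx+\frac{(-1)^k-(-1)^l}4
=\frac{\big(1+(-1)^k\big)\big(1-(-1)^l\big)}4 .
\end{align*}
The variable $R_{jj}^2$ has shape $(\tau+3-j)/2$. So the first factor is $\eta_k\eta_l/(\eta_0\eta_1)$, where $\eta_l=\Gamma(\frac{\tau+1+l}2)\Gamma(\frac{\tau-l}2)$. The duplication formula gives $\eta_l\eta_{l+1}/(\eta_0\eta_1)=n_ln_{l+1}$. Hence, for $k<l$, the product $\langle Q_k,Q_l\rangle$ is $1$ if $k$ is even and $l$ is odd, and $0$ otherwise.

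\emph{Quaternion case.} For $\bQ$ Haar symplectic, $(x_1,x_2)$ has the radial density of the symmetric space $Sp(2)/U(2)$, which is $\frac38|x_1-x_2|$ on $[-1,1]^2$ \cite{Due}. Using $\int_{-1}^xP_l=(P_{l+1}-P_{l-1})/(2l+1)$, we get
\begin{align*}
\EE\,\Phi(\bQ)=\frac34\iint_{[-1,1]^2}\sgn(y-x)P_k(x)P_l(y)\,dx\,dy=\frac{3\cdot 1_{l=k+1}}{(2k+1)(2k+3)} .
\end{align*}
Here $R_{11}^2=R_{22}^2$ and $R_{33}^2=R_{44}^2$ have shapes $\tau+2$ and $\tau$. Hence, for $k<l$, the product $\langle Q_k,Q_l\rangle$ is $1$ if $l=k+1$, and $0$ otherwise.

In both cases the stated $q_j$ are now seen to be skew-orthonormal, and $\kappa=\sum_jq_{2j}\wedge q_{2j+1}$.
\end{proof}

The quaternion kernel is a double sum of the same shape as that of \cite{MP}, with Legendre polynomials in place of monomials.

\section{Limiting densities}

\subsection{The annulus}

We return to an arbitrary finite group $\cG$ and either parity of $K$.

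\begin{proposition}\label{p:law}
Fix $\cG$ and $\omega$. Take a sequence of free actions and invariant charges with $M\to\infty$, $\alpha_0/M\to a_0$ and $\alpha_\infty/M\to a_\infty$, where $a_0,a_\infty\in[0,\infty)$. Let $\nu_M$ be the empirical measure of the eigenvalues $z_1,\dots,z_M$. Let $\nu_*$ have planar density
\begin{align*}
\frac{1+a_0+a_\infty}{\pi(1+|z|^2)^2}\qquad\text{on}\qquad\frac{a_0}{1+a_\infty}\le|z|^2\le\frac{1+a_0}{a_\infty}.
\end{align*}
For every weak neighbourhood $\mathcal N$ of $\nu_*$ there is $c>0$ such that $\Pr(\nu_M\notin\mathcal N)\le e^{-cM^2}$ for large $M$.
\end{proposition}

For \eqref{e:MP} the two bounds on $|z|^2$ are the limits of $L/n$ and $(N+L)/(n-N)$, as in \cite{MP}.

\begin{proof}
We use the usual energy argument (see \cite{BZ}), after showing that the weight $w$ does not matter at order $M^2$.

\emph{The weight.} For a block of size $d$ put $\eta(\bP)=d\,t(\bP)^{2/d}/\|\bP\|^2$. Making $\bP$ triangular and comparing arithmetic and geometric means gives $\eta\le1$. Equality holds for the blocks \eqref{e:Dz}.

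Now use polar coordinates in \eqref{e:w}. Let $\hat w$ be the image under $\spec$ of $\eta^{bd(\sigma-d)/2}$ times the uniform probability measure on the unit sphere, restricted to blocks. On orbits of size $d$, the measure $w$ equals $\hat w$ times a fixed constant times
\begin{align*}
d^{-bd(\sigma-d)/2}\,\Gamma\big(bd(\sigma+d)/2\big)=\Big(\frac{b\sigma}{2e}\Big)^{bd\sigma/2}M^{O(1)} .
\end{align*}
Since $\sum_jd_j=M$, the product of these factors is the same for every configuration, up to $e^{O(M\log M)}$. The factor $1/k!$ is also $e^{O(M\log M)}$. So, up to normalization and a factor $e^{o(M^2)}$, the law \eqref{e:jpdf} is the measure
\begin{align*}
\Lambda:=\prod_{i<j}\prod_{z\in O_i,\,z'\in O_j}\chi(z,z')^b\ \prod_z h(z)^b\ \prod_j\hat w(dO_j),
\end{align*}
summed over at most $2^M$ lists of sizes. For each size, $\hat w$ has mass at most $1$.

\emph{The energy.} Let $\varphi(z)=-a_0\log\chi(z,0)-a_\infty\log\chi(z,\infty)$ and
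\begin{align*}
I(\nu)=-\iint\log\chi\,d\nu\,d\nu+2\int\varphi\,d\nu .
\end{align*}
The function $\varphi(z)-\int\log\chi(z,\cdot)\,d\nu_*$ is radial. Its derivative with respect to $\log|z|$ is
\begin{align*}
(1+a_0+a_\infty)\frac{|z|^2}{1+|z|^2}-a_0-\nu_*\{z':|z'|\le|z|\}.
\end{align*}
This is negative inside the annulus, zero on it, and positive outside it. So the function attains its minimum on the support of $\nu_*$. The logarithmic energy is positive definite on signed measures of mass zero \cite{ST}, and hence $\nu_*$ is the unique minimizer of $I$. It is $\cG$-invariant because the charges are.

\emph{Upper bound.} We may take $\mathcal N$ open. Let $I_R$ be $I$ with each $-\log\chi$ truncated at $R$. These functionals are continuous and increase to $I$. By compactness there are $R$ and $c'>0$ with $I_R\ge I(\nu_*)+c'$ off $\mathcal N$. Pairs of points within one orbit contribute only $O(RM)$ to $M^2I_R(\nu_M)$. Therefore
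\begin{align*}
\Lambda(\nu_M\notin\mathcal N)\le\exp\big(-\tfrac b2M^2(I(\nu_*)+c')+o(M^2)\big).
\end{align*}

\emph{Lower bound.} Draw $\lfloor M/|\cG|\rfloor$ independent points $\zeta_j$ from $\nu_*$, and take the blocks $\bD_{\zeta_j}$. If $|\cG|$ does not divide $M$, then freeness guarantees that blocks of size $m$ exist, and we add a fixed one with no eigenvalue at a pole. By a union bound, with probability tending to $1$ the $M$ resulting eigenvalues are at distance at least $M^{-3}$ from each other and from the poles. On this event the fixed block contributes only $e^{O(M\log M)}$ to the product of the factors $\chi^b$ and $h^b$ in $\Lambda$. By the invariance of $\nu_*$ and the law of large numbers for $U$-statistics, we can therefore fix the $\zeta_j$ so that the separation holds and this product is $\exp(-\frac b2M^2I(\nu_*)+o(M^2))$.

Normalize each block, and let it vary in a ball of radius $M^{-5}$ on the unit sphere. The smallest singular value of $\bD_\zeta(\xi)$ is $\min_g\chi(z,g\zeta)$, so the eigenvalues move by $O(M^{-5})$. The same is true for the fixed block, whose eigenvalues are simple. The perturbed pencils are thus still blocks, and the product changes by a bounded factor. Each ball has measure at least $M^{-O(1)}$. By continuity $\eta\to1$ uniformly on the balls, except for that of the fixed block, where it is bounded below. Hence the total mass of $\Lambda$ is at least $\exp(-\frac b2M^2I(\nu_*)-o(M^2))$. Dividing the two bounds completes the proof.
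\end{proof}

\subsection{Eigenvalues on the equator}

Proposition \ref{p:law} shows that the mirrors carry a vanishing fraction of the eigenvalues. When the equator is a real mirror in Section \ref{s:sops}, their number can be found exactly. Let $r$ be the number of points in $X_1$, so that $mr$ eigenvalues lie on the equator.

\begin{proposition}\label{p:count}
Let $K$ be even. In Setting A with a real mirror, and in Setting B with $\bA$ quaternion, $r/2$ is distributed as a sum of independent Bernoulli variables with respective parameters
\begin{align*}
p_l=\left(\frac{\Gamma(\tau+\frac12)^2}{\Gamma(\tau+1+l)\,\Gamma(\tau-l)}\right)^{m}
\qquad\text{and}\qquad
p_l=\frac{\Gamma(\tau+1)^2}{\Gamma(\tau+2+2l)\,\Gamma(\tau-2l)},
\end{align*}
where $0\le l<K/2$ and $\tau$ is as in Proposition \ref{p:A} or \ref{p:B}.
\end{proposition}

\begin{proof}
On $X_1$ the measure $\mu$ is uniform on $[0,2\pi)$ in Setting A, by rotation invariance. In Setting B it is uniform on $[-1,1]$. Indeed a mirror block is a single quaternion $a$, its $t$ is a fixed multiple of $|a|^2$, and $x$ is the inner product of $a^{-1}\mathbf ia$ with $\mathbf i$.

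Let $\bU_1$ be the contribution of $X_1$ to $\bU$, and let $p$ be the probability that $r=2$ when $K=2$. Conditionally on this event, $(x_1,x_2)$ has the same law as in the Haar averages in the proofs of Propositions \ref{p:A} and \ref{p:B}. So $\bU_1$ is $p$ times the matrix of those averages. Multiplying $\mu$ by $\zeta$ on $X_1$ gives
\begin{align*}
\EE\,\zeta^r=\Pf\big(\bU+(\zeta^2-1)\bU_1\big)\big/\Pf\bU .
\end{align*}
In the trigonometric or Legendre basis both matrices are tridiagonal, so each Pfaffian is the product of the $(2l,2l+1)$ entries. Thus $\EE\,\zeta^r=\prod_l(1+(\zeta^2-1)p_l)$, where
\begin{align*}
p_l=\frac p{g_l^m}\qquad\text{or}\qquad p_l=\frac{p\,\Gamma(\tau+2)\Gamma(\tau)}{\Gamma(\tau+2+2l)\Gamma(\tau-2l)} .
\end{align*}

To find $p$ we use \eqref{e:jpdf} with $K=2$, ignoring factors of the form $C_1C_2^{\tau}$. The mass of $w$ on mirror orbits is then $\Gamma(\tau+\frac12)^m$ or $\Gamma(\tau+1)$, and $\mathcal Z$ is $(\Gamma(\tau+1)\Gamma(\tau))^m$ or $\Gamma(\tau+2)\Gamma(\tau)$. So $p$ is $C_1C_2^\tau$ times the claimed value of $p_0$, and that value tends to $1$ as $\tau\to\infty$. In this limit the rescaled induced Ginibre matrices converge to Haar matrices, for which $x_1,x_2$ are almost surely real and distinct. That condition is open, so $p\to1$, and $C_1=C_2=1$.
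\end{proof}

With $m=1$ and no charges, the first formula is that of Forrester and Mays \cite{FM} for the number of real eigenvalues in the real spherical ensemble. With $K=\tau=N$, the second reads $p_l=\binom{2N}{N+1+2l}/\binom{2N}N$, and $\EE\,r=2\sum_lp_l$ is \eqref{e:mean}.

\section{Further work}

Actions that are not free, such as those that pin eigenvalues to the rotation axes, are not covered here. We expect the pinned eigenvalues to change only the weight $\mu$. For the polyhedral groups it would be desirable to evaluate the integral \eqref{e:w} and to identify its orthogonal and skew-orthogonal polynomials. Local limits also remain to be studied. Near a generic point of a mirror we expect those of the real or quaternion Ginibre ensemble, as proved for \eqref{e:MP} in \cite{BF}. Proposition \ref{p:B} offers a starting point at the places where mirrors of the two kinds cross.

\appendix
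\section{On unitary and antiunitary actions}

Multipliers multiply under tensor products. In particular, the linear maps between two $\omega$-spaces form a space with multiplier $1$. If $E$ has multiplier $1$, let $E^{\cG}$ be the real subspace of fixed vectors. Averaging over $\cG$ projects onto it, and an antilinear map has real trace zero. So every equivariant Hermitian operator $H$ on $E$ satisfies
\begin{align}\label{e:trace}
\Tr_{\RR}\big(H|_{E^{\cG}}\big)=b\sum_{g\in\cG^+}\operatorname{Re}\Tr(u_gH).
\end{align}
Taking $H=1$ shows that $\dim_\RR E^{\cG}=b\dim_\CC E$ when $E$ is regular.

The first statement below is a special case of Wigner's theory of corepresentations.

\begin{proposition}\label{p:iso}
Two regular $\omega$-spaces of the same dimension are related by an equivariant unitary map.
\end{proposition}

\begin{proof}
Let $E$ be the space of linear maps between them. As projective representations of $\cG^+$ they have the same multiplier and character, so $E^{\cG^+}$ contains an invertible map. If $\cG\neq\cG^+$, then $E^{\cG}$ is a real form of $E^{\cG^+}$, and the determinant cannot vanish identically on it. Take the unitary polar factor of an invertible element of $E^{\cG}$.
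\end{proof}

For an equivariant isomorphism $T:E\to F$ and a rotation $g$, put $\ell_g(T)=\Tr(u_g\log|T|)$, where $|T|=(T^\dagger T)^{1/2}$. We call $T$ \emph{balanced} if $\ell_g(T)=0$ for every rotation $g\ne1$.

\begin{proposition}\label{p:bal}
(a) Compositions, inverses and orthogonal sums of balanced maps are balanced.

(b) If $U$ is regular, then $T\otimes1_U$ is balanced for every equivariant isomorphism $T$.

(c) An equivariant isomorphism is balanced if it is an orthogonal sum of maps whose domains are permuted freely by $\cG^+$.

(d) If $T$ is balanced and the multiplier is $1$, then the real linear map $T^{\cG}:E^{\cG}\to F^{\cG}$ satisfies $|\det T^{\cG}|=|\det T|^b$.
\end{proposition}

\begin{proof}
Let $T_\lambda$ be the restriction of $T$ to the $\lambda$-eigenspace of $u_g$. Then $\ell_g(T)=\sum_\lambda\lambda\log|\det T_\lambda|$. This is additive under composition and orthogonal sums, which gives (a). Part (b) follows from $\ell_g(T\otimes1_U)=\ell_g(T)\Tr_Uu_g$. In (c), $\log|T|$ preserves each summand and $u_g$ moves each summand to another, so the trace of their product vanishes. For (d), apply \eqref{e:trace} to $H=\log|T|$; only $g=1$ contributes.
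\end{proof}

\end{document}
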